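# A nonlinear frequency principle for two-layer ReLU networks and its exact exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frequency Principle (F-Principle) says that neural networks fit low frequencies before high ones. Its quantitative theory, including the linear frequency principle (LFP) model, describes networks whose features do not move. For ReLU it predicts that frequency $k$ in dimension $d$ takes time $|k|^{d+1}$. We determine the learning time when the features do move: both layers are trained by noiseless gradient flow on the square loss, in the mean-field scaling. The learning rate of a Fourier mode is then set by its largest correlation with a single neuron. On the torus of dimension $d\ge5$, from an isotropic initialization of unit scale, a mode in a generic direction is learned to within 2% of the initial loss at a time of exact order $|k|^{(d+5)/3}\log|k|$. For a mode along a coordinate axis, the learning time has order $|k|^2\log|k|$ in every dimension. These results also hold at polynomial width with a symmetrized initialization. Finally, the F-Principle can reverse: for a sum of two modes of equal amplitude, the network can fit the much higher frequency before it starts on the lower one.

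## 1 Introduction

Networks trained by gradient methods tend to fit their target from low to high frequency (Xu, Zhang and Xiao, 2019; Rahaman et al., 2019). Luo, Ma, Xu and Zhang (2020) turned this observation into a differential equation for wide two-layer networks in the neural tangent kernel (NTK) regime. In their LFP model each frequency has its own rate, obtained by averaging over the initial neurons. For ReLU this rate is of order $|k|^{-(d+1)}$.

The F-Principle is observed in networks that learn features, and the linear model does not describe those networks. This leaves two basic questions. How long does such a network need for frequency $k$? And is the order of learning still the order of frequencies? The difficulty lies in the upper bound on the time. The output must grow by a large power of $|k|$ through a nonconvex evolution, in a landscape that oscillates at scale $1/|k|$.

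In this work we answer both questions for Fourier modes. Let $S(k)$ be the largest correlation between mode $k$ and a neuron of unit norm, and let $M_0$ be the squared norm of the initial weights. We show that the linear law is replaced by
$$T(k)\asymp\frac1{S(k)}\log\frac1{M_0S(k)}. \tag{1}$$
There are three main results.

- **Theorem 1** gives nonasymptotic upper and lower bounds on the loss, for a general input distribution. It needs no information about the critical points of the landscape.
- **Theorem 2** proves (1) with the exact exponent. If $k$ has $q$ nonzero coordinates of comparable size, with $q=1$ or $q\ge5$, then $T(k)\asymp|k|^{(q+5)/3}\log|k|$. The upper and lower bounds differ by an explicit factor, which tends to one for small initialization.
- **Theorem 3** shows that, within one training run, a high frequency can be learned before a low frequency of the same amplitude.

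The proof has three ingredients. Symmetry keeps lower frequencies out of the output. A small set of well-placed neurons then grows until the loss gained per unit of squared weight norm is of order $S(k)$. A monotone quantity carries this gain through the fully nonlinear stage.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 derives the general learning law, Section 5 computes its exponents, and Section 6 proves the reversal. Section 7 states what remains open.

## 2 Related works

Sharp frequency-dependent rates are known in the NTK regime (Basri et al., 2019; Bietti and Mairal, 2019; Luo et al., 2020). Wang and Gu (2026) treat general linear approximation classes. For nonlinear training, Luo, Ma, Xu and Zhang (2019) bound the motion of high frequencies from above, without a matching guarantee that they are learned. Bordelon, Atanasov and Pehlevan (2025) predict from a solvable model that feature learning can change scaling exponents.

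In the mean-field regime, the general global convergence theorems are conditional and give no rate (Chizat and Bach, 2018; Wojtowytsch, 2020; Petit, Poon and Peyré, 2026). Chizat, Colombo, Colombo and Fernández-Real (2026) obtain polynomial rates for ReLU networks when the initial loss is already small. Separations from kernel methods are known for targets of fixed degree in growing dimension (Abbe, Boix-Adserà and Misiakiewicz, 2023; Mahankali et al., 2023). Here the dimension is fixed and the frequency grows.

The closest idea is that, from a vanishing initialization, the neurons most correlated with the residual grow first. It appears in Maennel, Bousquet and Gelly (2018), Li, Luo and Lyu (2021), and the alternating gradient flows of Kunin et al. (2025). The last paper applies it to Fourier features in quadratic networks. Town et al. (2026) prove the full picture for orthogonal data. The form of (1) is what this idea suggests. What is new here is a proof that is uniform in frequency, holds from unit-scale initialization, and continues until most of the loss is gone, together with the resulting exponents.

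We borrow three tools. Preservation of symmetry at infinite width is studied by Hajjar and Chizat (2023). The Cauchy–Schwarz step in Lemma 1 is the one behind the monotone normalized margin of Lyu and Li (2020), and Lemma 4 is a square-loss counterpart of their result. The use of norm growth for lower bounds follows Wojtowytsch and E (2020).

## 3 Preliminaries

### 3.1 Network and gradient flow

The input $z\in\mathbb R^D$ satisfies $\mathbb E|z|^2<\infty$ and $\mathbb P(w\cdot z=0)=0$ for every $w\ne0$. Norms and inner products of functions are those of $L^2$ under its distribution. Write
$$\sigma_w(z)=\max(w\cdot z,0),\qquad H_w(z)=\mathbf 1\{w\cdot z>0\}.$$

A neuron is $\theta=(a,w)$. A network is a probability law of neurons, with output $f=\mathbb E[a\sigma_w]$. A network of width $m$ is the case of an empirical law. For a target $f^*$, gradient descent on $\frac12\|f^*-f\|^2$ with step $\Delta$ updates each neuron by
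$$\theta\leftarrow\theta+\Delta\,\nabla_\theta\langle f^*-f,a\sigma_w\rangle .$$

**Assumption 1.** At initialization, $a^2=|w|^2=M_0$ for every neuron.

The initialization is *isotropic* if $\operatorname{sign}a$ and $w/|w|$ are independent and uniform. Then $f_0=0$. The usual mean-field scale is $M_0=1$.

**Definition 1.** A *gradient flow* is any weak limit, as $\Delta\to0$, of the laws of the linearly interpolated gradient descent paths.

With this definition we need no uniqueness theorem for the ReLU vector field. All results hold for every gradient flow. We write
$$r_t=f^*-f_t,\qquad M_t=\mathbb E|w_t|^2,\qquad G_t=\tfrac12\big(\|f^*\|^2-\|r_t\|^2\big),$$
and call $M_t$ the *mass* and $G_t$ the *gain*.

**Lemma 1.** *Gradient flows exist. Along each of them, every neuron has $a=s|w|$ with a constant sign $s$. With $\omega=w/|w|$,*
$$\frac d{dt}\log|w|^2=2s\langle r,\sigma_\omega\rangle,\qquad \dot\omega=s\nabla_\omega\langle r,\sigma_\omega\rangle, \tag{2}$$
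*where $\nabla_\omega$ is the gradient on the sphere. Moreover,*
$$\dot M=2\langle r,f\rangle,\qquad \dot G\ge\frac{2\langle r,f\rangle^2}{M}. \tag{3}$$

*Proof.* Appendix A shows that limits exist, that they solve $\dot\theta=\nabla_\theta\langle r,a\sigma_w\rangle$, and that $a^2=|w|^2>0$. This gives (2). By homogeneity, $\dot M=\mathbb E[\theta\cdot\dot\theta]=2\langle r,f\rangle$. Finally,
$$\dot G=\mathbb E|\dot\theta|^2\ge\frac{(\mathbb E[\theta\cdot\dot\theta])^2}{\mathbb E|\theta|^2},$$
and $\mathbb E|\theta|^2=2M$. ∎

**Lemma 2 (Symmetry).** *Let an orthogonal map $O$ preserve the input distribution, and let $f^*\circ O=\chi f^*$ with $\chi=\pm1$. If the initial law is invariant under $(a,w)\mapsto(\chi a,O^{\mathsf T}w)$, then $f_t\circ O=\chi f_t$ for all $t$.*

*Proof.* If the law is invariant, then $f\circ O=\chi f$. The function $\langle f^*-f,a\sigma_w\rangle$ is then invariant under the same orthogonal map of parameters, so its gradient is equivariant. Each gradient descent step therefore preserves invariance, and invariance passes to the limit. ∎

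### 3.2 Fourier modes and the linear model

Our main setting is a uniform point $x$ on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. It enters the network through the usual periodic encoding, with a bias:
$$z=\Psi(x)=(1,\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d),\qquad D=2d+1.$$
Translations and the map $x\mapsto-x$ act on $z$ by orthogonal maps. For $k\in\mathbb Z^d\setminus\{0\}$, define
$$e_k(x)=\sqrt2\cos(k\cdot x),\qquad S(k)=\sup_{|\omega|=1}|\langle e_k,\sigma_\omega\rangle| .$$

The linearization of the network at isotropic initialization is $\dot r=-\Theta r$, where $\Theta$ is the NTK. In this setting $\Theta$ is a Fourier multiplier, and we recover the LFP exponent.

**Lemma 3.** *We have $\Theta e_k=\mu(k)e_k$, with $\mu(k)=(C_d+o(1))M_0|k|^{-(d+1)}$ and $C_d>0$.*

*Proof.* Let $\psi$ be the angle between $\Psi(x)$ and $\Psi(x+y)$. The arc-cosine formulas give
$$\Theta(x,x+y)=\frac{M_0(d+1)}{2\pi}\left[\frac{\sin\psi+(\pi-\psi)\cos\psi}{2d+1}+(\pi-\psi)\cos\psi\right].$$
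Here $\sin^2(\psi/2)=\sum_j\sin^2(y_j/2)/(d+1)<1$, so the kernel is smooth for $y\neq0$. Near zero, it is a smooth function minus $M_0\sqrt{d+1}\,|y|/(2\pi)$, plus an expansion in homogeneous terms of degree at least three. The Fourier transform of $-|y|$ is a positive multiple of $|k|^{-d-1}$, and the other terms decay faster. ∎

## 4 Derivation of the nonlinear learning law

In this section $\|f^*\|=1$. Let $\mathcal H$ be a closed subspace of $L^2$ containing $f^*$ and every $f_t$. In applications it is supplied by Lemma 2. Let $P$ be the projection onto $\mathcal H$, and let $P^\perp$ be the projection onto the orthogonal complement of $f^*$ in $\mathcal H$. With suprema over unit vectors $\omega$ and $v$, define
$$S=\sup|\langle f^*,\sigma_\omega\rangle|,\quad B=\sup\|P\sigma_\omega\|,\quad \beta=\sup\|P^\perp\sigma_\omega\|,\quad \lambda=\sup\|P(H_\omega\,v\cdot z)\|.$$
We assume $S>0$, and note that $S\le B\le\lambda$. Put $y_t=\langle f^*,f_t\rangle$. Since $f=\mathbb E[s|w|^2P\sigma_\omega]$,
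$$|y|\le SM,\qquad \|f\|\le BM,\qquad \|f\|^2\le y^2+\beta^2M^2. \tag{4}$$
Also $G=y-\frac12\|f\|^2$, so that
$$\langle r,f\rangle=G-\tfrac12\|f\|^2=2G-y. \tag{5}$$

### 4.1 A monotone quantity

The next lemma says that a good ratio of gain to mass, once reached, forces logistic growth. It applies however the individual neurons move.

**Lemma 4.** *Let $0<h\le S$ and $c=\min\{B^2,\,h^2+\beta^2\}$. Suppose that $G_{t_0}\ge hM_{t_0}$ and $y_{t_0}<1$. Then, for all $t\ge\bar t\ge t_0$,*
$$\|r_t\|^2\le1-\frac{h^2}c+\frac{e^{-4h(t-\bar t)}}{(hM_{\bar t})^2}.$$

*Proof.* Choose $(\epsilon,b)$ equal to $(0,B)$ or $(1,\beta)$ so that $c=\epsilon h^2+b^2$. Then $c\ge h^2$, and (4) gives $\|f\|^2\le\epsilon y^2+b^2M^2$.

Let $\Gamma(Z)=hZ-\frac12cZ^2$, whose maximum is $h^2/(2c)$. If $G_t\ge h^2/(2c)$, the claim holds. Otherwise, since $G$ is nondecreasing, we can define $Z\in(0,h/c)$ on $[t_0,t]$ by
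$$G=\Gamma(Z).$$
At time $t_0$ we have $hZ>G\ge hM$, so $Z>M$. Consider the maximal initial interval on which $Z>M$.

1. *A bound on the correlation.* Put $g(y)=y-\frac12\epsilon y^2$. Then
$$g(y)\le G+\tfrac12b^2M^2\le\Gamma(Z)+\tfrac12b^2Z^2=g(hZ).$$
If $\epsilon=0$, this says $y\le hZ$. If $\epsilon=1$, then $hZ<1$ gives $g(y)<g(1)$, so $y$ never equals $1$. Hence $y<1$ by continuity. Since $g$ increases on $(-\infty,1]$, again $y\le hZ$.

2. *Monotonicity of $Z/M$.* By (5),
$$\langle r,f\rangle\ge2\Gamma(Z)-hZ=Z\,\Gamma'(Z)>0.$$
Insert this into one factor of (3):
$$\Gamma'(Z)\dot Z=\dot G\ge\frac{2\langle r,f\rangle}{M}\,Z\,\Gamma'(Z).$$
Thus $\dot Z/Z\ge\dot M/M$. The ratio $Z/M$ is nondecreasing, so $Z>M$ on all of $[t_0,t]$.

3. *Logistic growth.* The same inequalities give $\dot Z/Z\ge2\Gamma'(Z)=2(h-cZ)$. The variable $X=cZ/h\in(0,1)$ therefore satisfies $\dot X\ge2hX(1-X)$. It follows that
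$$1-X_t\le\frac{e^{-2h(t-\bar t)}}{X_{\bar t}}\le\frac{e^{-2h(t-\bar t)}}{hM_{\bar t}}.$$
Finally, $\|r\|^2=1-2G=1-\frac{h^2}c+\frac{h^2}c(1-X)^2$. ∎

### 4.2 The learning time

**Theorem 1 (Nonlinear learning law).** *Suppose that Assumption 1 holds. For all $t\ge0$,*
$$\|r_t\|\ge1-SM_0e^{2St}. \tag{6}$$
*Let $0<\eta<1/3$ and $M_1>M_0$. Suppose that a fraction at least $\nu>0$ of the initial neurons satisfies $s\langle f^*,\sigma_\omega\rangle\ge(1-\eta)S$. Put*
$$t_1=\frac{\log(M_1/(\nu M_0))}{2(1-3\eta)S},\qquad h=\frac{\log(M_1/M_0)}{2t_1},\qquad c=\min\{B^2,h^2+\beta^2\}.$$
*If*
$$B^2M_1\le\eta S\qquad\text{and}\qquad t_1\lambda^2B^2M_1^2\le4\eta S, \tag{7}$$
*then for all $t\ge t_1$,*
$$\|r_t\|^2\le1-\frac{h^2}c+\frac{e^{-4h(t-t_1)}}{(hM_1)^2}. \tag{8}$$

**Remark 1.** The conditions (7) concern only the first stage of training, while the mass is below $M_1$. The mass later grows to order $1/S$, and Lemma 4 covers that stage without approximation.

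*Proof.* By (3) and (4), $\dot M\le2y\le2SM$. Together with $\|r\|\ge1-y\ge1-SM$, this gives (6). We prove (8) in three steps.

1. *The well-placed neurons grow.* Let $\bar t$ be the first time at which $M=M_1$. Put $F(\omega)=\langle f^*,\sigma_\omega\rangle$ and $E_t(\omega)=\langle f_t,\sigma_\omega\rangle$. For $t\le\bar t$, the inclusion $f_t\in\mathcal H$ and (4) give
$$|E_t|\le B^2M_1,\qquad|\nabla_\omega E_t|\le\lambda BM_1.$$
By (2), every neuron satisfies
$$\frac d{dt}\,sF(\omega)=\nabla_\omega F\cdot(\nabla_\omega F-\nabla_\omega E_t)\ge-\tfrac14|\nabla_\omega E_t|^2.$$
By (7), a neuron that starts with $sF\ge(1-\eta)S$ keeps $s(F-E_t)\ge(1-3\eta)S$ up to time $\min(\bar t,t_1)$. On that interval,
$$M_t\ge\nu M_0e^{2(1-3\eta)St}.$$
The right side equals $M_1$ at time $t_1$. Hence $\bar t\le t_1$.

2. *The whole network reaches a good ratio.* Apply the mean value theorem to $\log M$ on $[0,\bar t]$. At some $t_0<\bar t$,
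$$\frac{2\langle r,f\rangle}M=\frac{\log(M_1/M_0)}{\bar t}\ge2h.$$
By (5), $G_{t_0}\ge hM_{t_0}$. Also $y_{t_0}\le SM_1\le\eta S^2/B^2<1$.

3. *Conclusion.* Since $0<h\le S$, Lemma 4 applies, and $M_{\bar t}=M_1$. ∎

**Corollary 1.** *Fix $D$, and consider a family of problems indexed by $R\to\infty$, with isotropic initialization. Suppose that*
$$S=R^{-p+o(1)},\qquad B=O(S),\qquad\lambda=O(R^{-u}),\qquad M_0=R^{-\gamma},$$
*where $0\le u<p$ and $\gamma+u>0$. Put*
$$T=\frac1{2S}\log\frac1{SM_0},\qquad\varrho=\frac{\gamma+u}{\gamma+u+(D-1)(p-u)}.$$
*Fix $\delta\in(0,1)$. Then $\|r_t\|=1-o(1)$ for $t\le(1-\delta)T$. For $t\ge(1+\delta)T/\varrho$,*
$$\|r_t\|^2\le\min\left\{1-\frac{\varrho^2S^2}{B^2},\ \frac{\beta^2}{\beta^2+\varrho^2S^2}\right\}+o(1).$$

*Proof.* The first claim follows from (6) and $\|r_t\|\le\|r_0\|=1$.

For the second, take $\eta=1/\log R$ and $M_1=R^u/\log^2R$. The function $F$ is $\lambda$-Lipschitz on the sphere. So we may take
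$$\nu=c_1(\eta SR^u)^{D-1} \tag{9}$$
with a small constant $c_1>0$. Then $t_1=O(S^{-1}\log R)$, and both conditions in (7) hold for large $R$. Direct substitution gives
$$\frac hS\to\varrho,\qquad t_1=\frac{(\gamma+u+o(1))\log R}{2\varrho S},\qquad\frac1{hM_1}=R^{p-u+o(1)}.$$
Since $T=(\gamma+p+o(1))\log R/(2S)$, the last term in (8) is at most $R^{-2\delta(\gamma+p)+o(1)}$. ∎

## 5 Exact exponents for Fourier modes

### 5.1 Fourier coefficients of a neuron

We begin with one variable.

**Lemma 5.** *For $\rho\ge0$, $b\in\mathbb R$ and an integer $m\ge2$,*
$$\left|\frac1{2\pi}\int_{-\pi}^\pi\max(\rho\cos t+b,0)\,e^{-imt}\,dt\right|\le\frac{\rho}{\pi(m^2-1)}.$$
*Equality holds for $b=0$ and even $m$. The supremum over $\rho^2+b^2=1$ is $(1+o(1))/(\pi m^2)$. The $m$-th Fourier coefficient of*
$$\mathbf 1\{\rho\cos t+b>0\}\,(v_0+v_1\cos t+v_2\sin t)$$
*is $O(|v|/m)$, uniformly in $\rho$ and $b$.*

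*Proof.* The first coefficient vanishes if $|b|\ge\rho$. Otherwise write $b=-\rho\cos t_0$. Integration by parts gives the value
$$\frac\rho{2\pi m}\left[\frac{\sin(m-1)t_0}{m-1}-\frac{\sin(m+1)t_0}{m+1}\right].$$
This proves the bound and the equality case. For the supremum, take $t_0$ to be a multiple of $\pi/m$ nearest to $\pi/2$. The last function has total variation $O(|v|)$. ∎

Fix $c_0>0$. Call $k$ *$q$-regular* if it has exactly $q$ nonzero coordinates, each of absolute value at least $c_0|k|$. The $d$-regular frequencies make up all but a fraction $O(c_0)$ of the lattice points in a large ball. Put
$$p=\frac{q+5}3 .$$

**Lemma 6.** *The following hold uniformly over $q$-regular $k$ as $|k|\to\infty$, and uniformly over unit vectors $\omega,v$.*

*(a) For every $q$, we have $|k|^{-p}\lesssim S(k)\lesssim|k|^{-2}$. The $k$-th Fourier coefficient of $H_\omega\,v\cdot\Psi$ is $O(|k|^{-1})$.*

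*(b) If $q=1$ or $q\ge5$, there is a positive continuous function $A_q$ such that*
$$S(k)=\big(A_q(k/|k|)+o(1)\big)|k|^{-p}.$$
*In these cases the $k$-th Fourier coefficient of $H_\omega\,v\cdot\Psi$ is $O(|k|^{1-p})$. For $q=1$, we have $A_1=\sqrt2/\pi$.*

**Remark 2.** The exponent has a geometric origin. A kink contributes a factor $|k|^{-2}$. The best neuron places its kink on a surface that is flat to second order at a point with normal $k$. Each of the remaining $q-1$ directions then contributes the Airy factor $|k|^{-1/3}$.

*Proof.* Applying Lemma 5 in the largest coordinate of $k$, with the other variables fixed, proves the upper bounds in (a). It also proves (b) for $q=1$. For the rest, assume that $k_1,\dots,k_q>0$ and that the other coordinates vanish. Put $R=|k|$, $\hat k=k/R$ and $\vartheta=\frac\pi2\sum_jk_j$.

1. *A Bessel formula.* Write $w\cdot\Psi(x)=b+\sum_j\rho_j\cos(x_j-\phi_j)$ with $\rho_j\ge0$. We use
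$$\max(t,0)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\tau t}{\tau^2}\,d\tau$$
and the expansion $e^{i\tau\cos t}=\sum_ni^nJ_n(\tau)e^{int}$. For $\sum_jk_j\ge2$, the $k$-th Fourier coefficient of $\sigma_w$ is $\alpha\,e^{-ik\cdot\phi}$, where
$$\alpha(\rho,b)=-\frac1\pi\int_0^\infty\cos(b\tau+\vartheta)\prod_{j=1}^dJ_{k_j}(\rho_j\tau)\,\frac{d\tau}{\tau^2}. \tag{10}$$
Thus $S(k)=\sqrt2\sup|\alpha|$, the supremum being over $|\rho|^2+b^2=1$.

2. *The lower bound in (a).* Take $\rho=\hat k$ and let $g(\tau)=\tau^{-2}\prod_jJ_{k_j}(\hat k_j\tau)$ on $\mathbb R$. By parity and (10),
$$\Big|\int e^{ib\tau}g(\tau)\,d\tau\Big|=2\pi|\alpha(\hat k,b)|\lesssim S(k)(1+|b|).$$
Fix a nonzero smooth $\varphi\ge0$ supported in $[0,1]$. Fourier inversion gives
$$\Big|\int g(\tau)\,\varphi\big((\tau-R)R^{-1/3}\big)\,d\tau\Big|\lesssim S(k).$$
By (B1) in Appendix B, $g\gtrsim R^{-2-q/3}$ on the support of the test function, because $\mathrm{Ai}>0$ on $[-2,0]$. That support has length of order $R^{1/3}$, so $S(k)\gtrsim R^{-p}$.

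3. *Rescaling for $q\ge5$.* It suffices to treat sequences with $\hat k\to\kappa$. Put $\varepsilon=R^{-2/3}$. For $j\le q$, define
$$a_j(y)=R^{1/3}e^{-\varepsilon y/q}J_{k_j}(k_je^{\varepsilon y}),\qquad a_j^\infty(y)=(2/\kappa_j)^{1/3}\mathrm{Ai}\big(-2^{1/3}\kappa_j^{2/3}y\big).$$
By (B1), (B2) and dominated convergence, $a_j\to a_j^\infty$ in $L^q(\mathbb R)$. This is where $q>4$ is used. Set
$$\mathcal A(\kappa)=\sup_{\xi,y_1,\dots,y_q\in\mathbb R}\Big|\int e^{i\xi y}\prod_{j\le q}a_j^\infty(y-y_j)\,dy\Big|.$$
By Hölder's inequality, $\mathcal A$ is finite and continuous. It is positive because a product of nonzero entire functions is nonzero.

If $\rho_j=0$ for some $j\le q$, then $\alpha=0$. Otherwise put $\tau_0=k_1/\rho_1$, and define $y_j$ by $k_j/\rho_j=\tau_0e^{\varepsilon y_j}$. The substitution $\tau=\tau_0e^{\varepsilon y}$ in (10) gives
$$\pi R^p|\alpha|=\prod_{j\le q}\Big(\frac{\rho_j}{\hat k_j}\Big)^{1/q}\left|\int\cos(b\tau_0e^{\varepsilon y}+\vartheta)\prod_{j\le q}a_j(y-y_j)\prod_{j>q}J_0(\rho_j\tau_0e^{\varepsilon y})\,dy\right|. \tag{11}$$

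4. *The limit.* Take maximizers $(\rho,b)$ and pass to subsequences. The prefactor in (11) is bounded. By Hölder's inequality, the integral is bounded, and replacing each $a_j$ by $a_j^\infty$ changes it by $o(1)$. Since $y_1=0$, the right side tends to zero if some $|y_j|\to\infty$. It also tends to zero if the prefactor does.

In the remaining case, the $y_j$ converge and the ratios $\rho_j/\hat k_j$ have a common limit in $(0,1]$. In particular $\tau_0\asymp R$. Since $R\varepsilon^2\to0$,
$$b\tau_0e^{\varepsilon y}=b\tau_0+b\tau_0\varepsilon y+o(1)$$
locally uniformly in $y$. Each $J_0$ factor converges locally uniformly to a constant in $[-1,1]$. The upper limit of (11) is therefore at most $\mathcal A(\kappa)$.

Conversely, fix $\xi$ and $y_1=0,y_2,\dots,y_q$. Take $\rho_j=\hat k_je^{-\varepsilon y_j}$ for $j\le q$, and $\rho_j=0$ otherwise. Take $b=(\xi/\varepsilon+t)/R$, with $t\in[0,2\pi)$ chosen to align the constant phase. Then $|(\rho,b)|\to1$, and (11) converges to the corresponding integral in the definition of $\mathcal A$. Hence $A_q=\sqrt2\,\mathcal A/\pi$.

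5. *The gradient.* The $k$-th coefficient of $H_\omega\,v\cdot\Psi$ is a bounded combination of coefficients of $H_\omega$ at $k$ and its lattice neighbors. Each such frequency has $q$ coordinates $m_j\asymp R$. Differentiate (10) in $b$, and bound all other Bessel factors by one. Hölder's inequality and (B2) bound the coefficient by
$$\prod_{j\le q}\Big(\int_0^\infty|J_{m_j}(\tau)|^q\,\frac{d\tau}\tau\Big)^{1/q}\lesssim R^{-(q+2)/3}=R^{1-p}.\qquad∎$$

### 5.2 The nonlinear F-Principle

**Theorem 2 (Main result: learning time of a Fourier mode).** *Fix $d$, and fix $q\le d$ with $q=1$ or $q\ge5$. Put $p=(q+5)/3$, and fix $\gamma>1-p$ and $\delta\in(0,1)$. Train on $f^*=e_k$ from isotropic initialization with $M_0=|k|^{-\gamma}$. Define*
$$T(k)=\frac1{2S(k)}\log\frac1{M_0S(k)},\qquad \varrho=\frac{\gamma+p-1}{\gamma+p-1+2d},\qquad\zeta=\sum_{n=3,5,\dots}n^{-2p}.$$
*As $|k|\to\infty$, uniformly over $q$-regular $k$,*
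$$T(k)=\frac{\gamma+p+o(1)}{2A_q(k/|k|)}\,|k|^{(q+5)/3}\log|k|,$$
*and*
$$\|r_t\|^2=1-o(1)\quad\text{for }t\le(1-\delta)T(k),$$
$$\|r_t\|^2\le\frac\zeta{\zeta+\varrho^2}+o(1)\quad\text{for }t\ge\frac{1+\delta}\varrho\,T(k).$$

**Remark 3.** Take $q=d\ge5$ and $M_0=1$. Then $\varrho=(d+2)/(7d+2)>1/7$. The ratio $\zeta/(\zeta+\varrho^2)$ is below $0.019$ for all $d\ge5$, and it decays exponentially in $d$. So almost nothing is learned before $(1-\delta)T(k)$, and more than 98% of the loss is gone by $7T(k)$. By Lemma 3, the linearization of the same network needs time of order $|k|^{d+1}$.

**Remark 4.** For $q=1$, the time is of order $|k|^2\log|k|$ in every dimension. A fixed fraction of the loss is removed for every admissible $\gamma$. As $\gamma\to\infty$, the guaranteed fraction tends to $96/\pi^4>0.985$. In all cases $\varrho\to1$ in this limit, so the two time bounds meet.

*Proof.* Apply Lemma 2 to $x\mapsto-x$ and to all translations $y$ with $k\cdot y\in\pi\mathbb Z$. These translations form the kernel of the character $e^{2ik\cdot y}$, and their annihilator is $2k\mathbb Z$. Hence $f_t$ is even, with frequencies in $k+2k\mathbb Z$. We may take
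$$\mathcal H=\mathcal H_k:=\overline{\operatorname{span}}\{e_k,e_{3k},e_{5k},\dots\}.$$
All multiples $nk$ are $q$-regular and have the same direction. Lemma 6(b) gives $S(nk)=(1+o(1))n^{-p}S(k)$ uniformly in $n$. Therefore
$$\beta^2\le\sum_{n=3,5,\dots}S(nk)^2=(\zeta+o(1))S(k)^2,\qquad B^2\le S(k)^2+\beta^2,$$
$$\lambda^2\lesssim\sum_{n\ge1}(n|k|)^{2-2p}\lesssim|k|^{2-2p}.$$
Apply Corollary 1 with $R=|k|$, $u=p-1$ and $D-1=2d$. ∎

No other component of the target can speed up a mode by more than the logarithm.

**Lemma 7.** *Under Assumption 1, for every target, every width and every $k\ne0$,*
$$|\langle f_t,e_k\rangle|\le S(k)\big(M_0+\tfrac12\|f^*\|^2t\big).$$

*Proof.* The left side is at most $S(k)M_t$, and $\dot M=2\langle f^*-f,f\rangle\le\frac12\|f^*\|^2$. ∎

### 5.3 Finite width, other directions, and Gaussian inputs

The antisymmetric initialization of Zhang et al. (2020) duplicates each neuron with the opposite sign. We use a group version of it. Draw $m_0$ independent uniform directions. Replicate each under both signs of $a$, the reflection $x\mapsto-x$, and all translations in $(2\pi/N)\mathbb Z^d$. The resulting network has width $4N^dm_0$.

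**Corollary 2 (Polynomial width).** *Suppose that $m_0\ge|k|^{2d+1}$ and that $N\ge|k|^{2p+2}$ is a multiple of $2\gcd(k)$. Then the conclusions of Theorem 2 hold for this initialization with probability $1-o(1)$.*

*Proof.* By Lemma 2, $f_t$ is even and its frequencies have the form $\xi=nk+Nv$, with $n$ odd and $v\in\mathbb Z^d$. Put $\Lambda=N/(2|k|_\infty)$ and $g=\gcd(k)$.

Suppose $|\xi|_\infty<\Lambda$. The integers $\xi_ik_j-\xi_jk_i$ are divisible by $N$ and smaller than $N$ in absolute value, so they vanish. Thus $\xi=lk/g$ for an integer $l$. Since $k/g$ is primitive, $N$ divides $l-ng$. Since $2g$ divides $N$, it follows that $\xi$ is an odd multiple of $k$.

We may therefore enlarge $\mathcal H_k$ by the frequencies with $|\xi|_\infty\ge\Lambda$. By Lemma 5 and Parseval's identity, those frequencies contribute $O(\Lambda^{-1/2})=o(|k|^{-p})$ to each of $B$, $\beta$ and $\lambda$.

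It remains to check (9), which here asks for $\nu\asymp(|k|\log|k|)^{-2d}$. The fraction of well-placed neurons is an average of $m_0$ independent variables in $[0,1]$. Their mean is the isotropic probability, which is at least $\nu$. Since $m_0\nu\to\infty$, Chebyshev's inequality shows that the fraction exceeds $\nu/2$ with probability $1-o(1)$. ∎

The next corollary includes $q=2,3,4$, where we do not know the exact exponent.

**Corollary 3 (Every rational direction).** *Let $k_0\ne0$ have $q$ nonzero coordinates, and use isotropic initialization with $M_0=1$. For infinitely many multiples $k$ of $k_0$, the time needed to remove a fixed fraction of the loss on $e_k$ is*
$$\Theta\big(S(k)^{-1}\log|k|\big)=O\big(|k|^{(q+5)/3}\log|k|\big).$$

*Proof.* By Lemma 6(a), the sequence $j^{3/2}S(jk_0)$ is eventually positive and tends to zero. For large $J$, let $k=jk_0$ maximize it over $j\ge J$. Then $S(nk)\le n^{-3/2}S(k)$ for all $n$, so $B=O(S(k))$. Lemma 6(a) also gives $\lambda=O(1/|k|)$. Pass to a subsequence along which $\log S(k)/\log|k|$ converges, and apply Corollary 1 with $u=1$. ∎

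The effect does not depend on the periodic encoding. Let $z$ be standard Gaussian in $\mathbb R^D$ with $D\ge2$, and write $(z_1,z_2)=\mathsf r(\cos t,\sin t)$. For an even integer $k$, consider the targets
$$f_1^*=\mathsf r\cos kt,\qquad f_2^*\propto\sum_{j=0}^{2k-1}(-1)^j\max\big(\mathsf r\cos(t-\pi j/k),0\big),$$
both of norm one. The second is a teacher network with $2k$ neurons.

**Corollary 4 (Gaussian inputs).** *Use isotropic initialization with $M_0=k^{-\gamma}$, where $\gamma>-1$, and put $\varrho=(\gamma+1)/(\gamma+D)$. At a time of exact order $k^2\log k$, the value of $\|r_t\|^2$ falls to at most $1-\frac{96}{\pi^4}\varrho^2+o(1)$ for $f_1^*$, and to at most $1-\varrho^2+o(1)$ for $f_2^*$.*

*Proof.* Let $\mathcal H$ consist of the functions that change sign under $t\mapsto t+\pi/k$. Apply Lemma 5 with $\mathsf r,z_3,\dots,z_D$ fixed. Since $\mathbb E\,\mathsf r^2=2$,
$$B^2=\sum_{n=1,3,\dots}\frac4{\pi^2(n^2k^2-1)^2},\qquad\lambda=O(1/k).$$
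The supremum defining $B$ is attained at $\omega_0=(1,0,\dots,0)$. For $f_1^*$ we have $S=2/(\pi(k^2-1))$, so $S^2/B^2\ge96/\pi^4$. The target $f_2^*$ is a multiple of $P\sigma_{\omega_0}$, so $S=B$. Apply Corollary 1 with $p=2$ and $u=1$. ∎

Both targets contain only spherical harmonics of degree at least $k$. The NTK eigenvalues at those degrees are $O(M_0k^{-D})$ (Bietti and Mairal, 2019). The linearized network therefore needs time at least of order $k^D/M_0$.

## 6 Reversal of the F-Principle

By Lemma 3, the linear model learns the lower of two well-separated large frequencies first. The nonlinear rate depends on direction as well as length, and this can change the order.

**Theorem 3 (High frequency first).** *Let $d\ge6$, $1<\kappa<(d+4)/6$ and $\gamma>0$. For $L\to\infty$, put $K=\lfloor L^\kappa\rfloor$ and*
$$k=(K,0,\dots,0),\qquad\ell=(0,L,\dots,L),\qquad f^*=\frac{e_k+e_\ell}{\sqrt2}.$$
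*Thus $|k|/|\ell|\to\infty$. Use isotropic initialization with $M_0=K^{-\gamma}$. There is a time $t=O(K^2\log K)$ at which*
$$\frac{\langle r_t,e_k\rangle^2}{\langle f^*,e_k\rangle^2}\le1-\frac{90}{\pi^4}\Big(\frac\gamma{\gamma+4d}\Big)^2+o(1),\qquad\text{while}\qquad\sup_{t'\le t}|\langle f_{t'},e_\ell\rangle|=o(1).$$

**Remark 5.** For $\gamma\ge400d$, more than 90% of the squared error at the high frequency is removed before learning of the low frequency begins.

*Proof.* Use the translations under which $e_k$ and $e_\ell$ are both preserved or both negated. By Lemma 2, we may let $\mathcal H$ consist of the functions with frequencies $n_1k+n_2\ell$, where $n_1+n_2$ is odd.

Lemma 6(b), with $q=d-1$, gives
$$S(n\ell)\lesssim(nL)^{-(d+4)/3}.$$
Since $2\kappa<(d+4)/3$, we have $S(\ell)=o(K^{-2}/\log K)$. The frequencies with $n_1=0$ therefore contribute $o(K^{-4})$ to $B^2$.

For each $n_1\ne0$, apply Lemma 5 in $x_1$ and Parseval's identity in the other variables. The total contribution of this $n_1$ is at most $\pi^{-2}(n_1^2K^2-1)^{-2}$. Summing gives
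$$B^2\le\frac{2+o(1)}{\pi^2K^4}\cdot\frac{\pi^4}{90}.$$
On the other hand,
$$S\ge\frac{S(k)-S(\ell)}{\sqrt2}=\frac{1+o(1)}{\pi K^2}.$$
Thus $S^2/B^2\ge45/\pi^4-o(1)$. Also $\lambda\le1$, because $\|v\cdot\Psi\|\le|v|$.

Apply Corollary 1 with $R=K$, $p=2$ and $u=0$, so that $\varrho=\gamma/(\gamma+4d)$. At a time $t=O(K^2\log K)$,
$$\|r_t\|^2\le1-\frac{45}{\pi^4}\varrho^2+o(1).$$
By Lemma 7, $|\langle f_{t'},e_\ell\rangle|=o(1)$ for all $t'\le t$. Hence $\langle r_t,e_\ell\rangle^2=\frac12-o(1)$. Subtracting this from the bound on $\|r_t\|^2$, and dividing by $\langle f^*,e_k\rangle^2=\frac12$, proves the claim. ∎

## 7 Discussion

The LFP rate is a mean square over the initial neurons. Once the neurons can grow, a polynomially small set of well-placed ones is enough, and the rate becomes a maximum over neurons. A bias toward low frequencies remains along each direction covered by Theorem 2. Its exponent drops from $d+1$ to $(q+5)/3$, which depends only on the number of coordinates the mode uses. Across directions, the length of $k$ no longer decides which mode is learned first.

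The results have several limits. They concern the population loss in continuous time, and they do not count gradient descent steps. They remove most, or a fixed fraction, of the loss, and do not prove convergence to zero. Polynomial width is proved only for the symmetrized initialization. The exact exponents for $q=2,3,4$ remain open. For a general sum of many modes, Lemma 7 still gives a lower bound on the time. A matching upper bound would have to control the low frequencies that symmetry excludes here.

## Appendix A Existence of gradient flows

The map $(a,w)\mapsto a\sigma_w\in L^2$ is homogeneous of degree two. It is continuously differentiable on $\{w\ne0\}$, by dominated convergence and $\mathbb P(w\cdot z=0)=0$.

Fix a time horizon, and stop gradient descent if $\|r\|$ exceeds $\|r_0\|+1$. Before stopping, each velocity is $O(|\theta|)$, so $|\theta|$ stays bounded above and away from zero. By homogeneity, one step changes $a^2-|w|^2$ by $O(\Delta^2)$. For small $\Delta$, all paths therefore stay in a fixed compact subset of $\{w\ne0\}$.

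On that set the derivative is uniformly continuous. One step changes the loss by $-\Delta\,\mathbb E|\nabla_\theta\langle r,a\sigma_w\rangle|^2+o(\Delta)$, uniformly over the steps. Hence, for small $\Delta$, the stopping never occurs.

The paths are uniformly Lipschitz, so their laws are tight. Along a convergent sequence, the outputs converge in $L^2$, uniformly on the time interval. The integral form of the update then passes to the limit. The limiting paths are $C^1$, solve $\dot\theta=\nabla_\theta\langle r_t,a\sigma_w\rangle$, and satisfy $a^2=|w|^2>0$. A diagonal argument covers all times.

## Appendix B Bessel estimates

We use $|J_m|\le1$ and two standard consequences of Olver's uniform Airy expansion (Olver, 1954; DLMF §10.20). Put
$$\mathcal J_m(y)=m^{1/3}J_m\big(me^{ym^{-2/3}}\big).$$
As $m\to\infty$,
$$\mathcal J_m(y)\to2^{1/3}\mathrm{Ai}(-2^{1/3}y)\quad\text{locally uniformly in }y. \tag{B1}$$
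There are absolute constants $C,c>0$ such that, for all large $m$,
$$|\mathcal J_m(y)|\le C(1+y)^{-1/4}\quad(y\ge0),\qquad|\mathcal J_m(y)|\le Ce^{-c|y|}\quad(y\le0). \tag{B2}$$
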